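# Nearest-Neighbor Partitions for Certified LLM Evaluation: An exp(Θ(√d)) Threshold for Gaussian Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Cer-Eval (Wang et al., 2025) lowers the cost of certified evaluation by grouping test points with a Euclidean 1-nearest-neighbor rule. We determine how far any choice of neighbors can take this approach when embeddings are Gaussian. Let $r=\operatorname{tr}\Sigma^2/\|\Sigma\|^2$ for the covariance $\Sigma$, and let the test pool have $M$ points. For every fixed loss in $[0,1]$, with probability $1-1/M$, every partition built on $n$ pool points explains variance $O(\ln n\ln M/r+M^{-2})$. This holds even if the points are chosen with full knowledge of the loss. For large $M\ge r$, a halfspace loss attains this order, capped at a constant, for every covariance. The threshold pool size is therefore $\exp(\Theta(\sqrt r))$. Below it, certified algorithms that observe a zero-one loss only through such groups asymptotically save nothing. For standard Gaussian embeddings in $\mathbb R^d$ and a halfspace loss, we find the exact transition: if $\ln M/\sqrt d\to A$, the error of the best nearest-neighbor rule tends to $\mathbb E[1/(1+e^{2A|G|})]$, where $G$ is standard normal.

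## 1 Introduction

Certifying the performance of a large language model (LLM) to accuracy $\epsilon$ normally takes order $\epsilon^{-2}$ evaluated test points. Wang et al. [1] reduce this cost by splitting the inputs into groups on which the loss varies little. Their theory shows that a good partition can drive the fraction of points needed to zero. Their algorithm, Cer-Eval, seeks such a partition with a 1-nearest-neighbor classifier on embeddings.

However, the theory takes the partition as given. In experiments the savings are 20% to 40%, and they barely change across three embedding models. The authors conjecture that their partition subroutine extracts too little from the embeddings [1, Appendix D].

The usual curse of dimensionality does not settle this conjecture. It concerns random training points or a specially constructed hard loss. Cer-Eval chooses its points adaptively, and two well-placed points already represent any halfspace. This leaves two problems:

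(P1) How much can a nearest-neighbor partition save if its training points are selected from the pool in the best possible way?

(P2) How large must the pool be before any selection helps?

We answer both for Gaussian embeddings with effective dimension $r$ and a pool of size $M$. Our contributions are as follows.

**1.** We prove a limit that holds for every fixed bounded loss and all selections at once. A partition with $n$ training points explains variance $O(\ln n\ln M/r+M^{-2})$. For zero-one losses, this gives a lower bound on certified evaluation through such groups. As $\ln M/\sqrt r,\ 1/M,\ \epsilon,\ \delta\to0$ with the mean loss fixed, the bound matches plain sampling, including the leading constant.

**2.** We show that the variance bound is attained, up to constants, for every covariance and large $M\ge r$. For a halfspace loss in $d$ isotropic dimensions, selection lowers the required pool from $e^{\Omega(d)}$ to $e^{\Theta(\sqrt d)}$, and no further.

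**3.** In that isotropic halfspace problem, we compute the exact limiting error of the best selection throughout the critical window.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives the limits, and Section 5 gives the matching constructions. Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Certified and efficient evaluation.** Zhou et al. [2] point out that the fixed-partition analysis of [1] does not cover a partition learned from the same data. They use surrogate scores and e-processes instead. Other recent methods also select questions adaptively [3, 4]. For a given partition, optimal allocation goes back to Neyman [5], and Carpentier and Munos [6] bound the cost of learning it. The efficiency of these methods depends on the quality of a predictor or partition. We bound that quality for the subroutine of [1].

**Nearest neighbors in high dimension.** Distances concentrate as the dimension grows [7, 8], and some Lipschitz targets force every learner to use exponentially many examples [9, Chapter 19]. Selecting a subset of the training points is a classical way to improve the nearest-neighbor rule [10, 11], and selection with relabeling can make it Bayes consistent [12]. Salzberg et al. [13] study a teacher who places the examples. Our teacher knows the target but must select from a random pool. We know of no earlier bound in this setting that covers all targets, nor of the $\sqrt d$ exponent or the limiting curve.

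**Gaussian techniques.** We use the Gaussian covariance representation [14] in the manner of Maurey and Pisier [15]. Our bound on cell boundaries is related to Nazarov's bound for polytopes [16]. Softmax interpolation comes from Chatterjee [17] and Chernozhukov et al. [18]. Adding independent noise to expose extreme-value structure is in the spirit of Ruzmaikina and Aizenman [19].

## 3 Problem Formulation

A test point has an embedding $X$ and a loss $Z\in[0,1]$. Their joint law is fixed before the pool is drawn. Write $R=\mathbb EZ$ and $\sigma^2=\operatorname{var}Z$. The pool consists of $M\ge4$ independent copies $X_1,\dots,X_M$ of $X$.

**Assumption 3.1 (Gaussian embeddings).** We have $X=(U,\Sigma^{1/2}\xi)$, where $\xi\sim N(0,I_d)$ and $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$. The vector $U$ is arbitrary and independent of $\xi$. Put
$$s^2=\sum_l\lambda_l^2,\qquad r=s^2/\lambda_1^2 .$$

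The block $U$ can hold cluster structure or leading principal components. When it is absent, we call the embedding *purely Gaussian*. If $\Sigma=I_d$, then $r=d$.

**Definition 3.2 (Nearest-neighbor partition).** Choose a nonempty set of pool points, called *prototypes*. The *cell* of a prototype is the set of embeddings closer to it than to any other prototype. A nearest-neighbor partition merges these cells into *groups* in any way. Let $\mathcal P_n$ be the family of such partitions with at most $n$ prototypes, where $2\le n\le M$.

Every partition produced by Algorithm 2 of [1] lies in $\mathcal P_M$, however the evaluated points were chosen.

**Definition 3.3 (Explained variance and saving ratio).** Let the groups of a partition $P$ have masses $p_k$, mean losses $R_k$ and loss variances $\sigma_k^2$. For $\sigma>0$, define
$$\mathcal E(P)=\sum_kp_k(R_k-R)^2,\qquad \rho(P)=\frac{(\sum_kp_k\sigma_k)^2}{\sigma^2}.$$

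The ratio $\rho(P)$ is the fraction of test points that optimal stratified sampling needs in order to match the variance of plain sampling [5]. Thus $\rho=1$ means no saving.

**Definition 3.4 (Cell-based algorithm).** At each step, a cell-based algorithm adaptively picks a group of mass at least $1/M$ from any partition in $\mathcal P_M$. It observes only the loss of a fresh draw from that group. It is *$(N,\epsilon,\delta)$-certified* at a given zero-one loss if both of the following hold:

- For every zero-one loss, it outputs an estimate with error above $\epsilon$ with probability at most $\delta$.
- At the given loss, it stops within $N$ evaluations with probability at least $1-\delta$.

**Remark 3.5.** Such an algorithm may change partitions at every step and may be tailored to the given loss. The definition does not cover re-sorting earlier observations by their embeddings, which the implementation in [1] also does. Our bounds on $\mathcal E$ and $\rho$ have no such restriction.

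## 4 Intrinsic Limits of Nearest-Neighbor Partitions

In this section we show that cells are nearly uninformative about the loss. No smoothness is assumed.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $r\ge700\ln M$. Fix $0\le m<d$ and let $g_m=\mathbb E[Z\mid U,\xi_1,\dots,\xi_m]$. With probability at least $1-1/M$ over the pool, every cell $V$ of every prototype set satisfies*
$$\bigl|\mathbb E[(Z-g_m)\mathbf 1_V]\bigr|\le 37\,\frac{\lambda_{m+1}}{s}\;p\sqrt{\ln M\,\ln(1/p)}+M^{-4},\qquad p=\mathbb P(X\in V).$$

There are $2^M$ prototype sets, but the proof needs no union bound over them. The left side is a flux of a bounded vector field through the boundary of $V$. The field depends only on the loss, so it is typically almost orthogonal to all $M$ pool points at once. It is therefore almost tangent to every possible cell boundary.

**Corollary 4.2.** *(a) Under the conditions of Theorem 4.1, with probability at least $1-1/M$, every $P\in\mathcal P_n$ satisfies*
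$$\sqrt{\mathcal E(P)}\le\sqrt{\operatorname{var}g_m}+53\,\frac{\lambda_{m+1}}s\sqrt{\ln n\ln M}+\frac1M .$$
*For purely Gaussian embeddings and $m=0$, this holds for every $r$, and $\operatorname{var}g_0=0$.*

*(b) For purely Gaussian embeddings and $\sigma>0$, with probability at least $1-2/M$, every $P\in\mathcal P_n$ satisfies*
$$\rho(P)\ge1-\frac C{\sigma^4}\Bigl(\frac{\ln n\ln M}r+\frac1{M^2}\Bigr).$$

Here and below, $c$ and $C$ are positive absolute constants. The saving bound in [1, Theorem 5.2] has order at least $\sum_k\sigma_k^2\ge\sigma^2\rho(P)$. For a fixed $\sigma>0$, nearest-neighbor partitions therefore cannot drive it to zero when $M$ is large and $\ln M\ll\sqrt r$.

Changing the partition during evaluation does not help either.

**Theorem 4.3.** *Let the embedding be purely Gaussian and let $Z$ be a zero-one loss with $\sigma>0$. With probability at least $1-1/M$ over the pool, for all $\epsilon>0$ and $0<\delta\le1/2$, every $(N,\epsilon,\delta)$-certified cell-based algorithm has*
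$$N\ge\frac{2\sigma^2\ln(1/\delta)}{\epsilon^2}\left(1-C\left[\frac{\ln M/\sqrt r+1/M+\epsilon}{\sigma^2}+\frac1{\sqrt{\ln(1/\delta)}}\right]\right).$$

**Remark 4.4.** Plain sampling with an empirical Bernstein interval [20] reaches radius $\epsilon$ after $(1+o(1))\,2\sigma^2\ln(1/\delta)/\epsilon^2$ evaluations as $\epsilon,\delta\to0$. Below the threshold, partitions therefore do not even improve the leading constant.

## 5 Sample-Efficient Evaluation via Prototype Selection

We now show that these limits are reached. Throughout this section the embedding is purely Gaussian. The idea is to keep only pool points that are extreme in the direction on which the loss depends.

**Theorem 5.1.** *Let $Z=\mathbf 1\{\xi_i>0\}$, let $M$ exceed an absolute constant, and let $4\le n\le M$. Suppose $\tau>0$ satisfies*
$$\sum_{l:\lambda_l>\tau}\bigl(1+\ln(\lambda_l/\tau)\bigr)\le\tfrac14\ln M,$$
*and put $s_\tau^2=\sum_l\min\{\lambda_l,\tau\}^2$. Then*
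$$\mathbb E\max_{P\in\mathcal P_n}\mathcal E(P)\ge c\min\Bigl\{1,\frac{\lambda_i^2\ln n\ln M}{s_\tau^2}\Bigr\}.$$

Taking $i=1$ and $\tau=\lambda_1$, and combining with Corollary 4.2, gives the exact order.

**Corollary 5.2.** *For every $\Sigma$, every $M\ge\max\{C,r\}$ and $4\le n\le M$,*
$$\sup_{\text{losses in }[0,1]}\ \mathbb E\max_{P\in\mathcal P_n}\mathcal E(P)\asymp\min\Bigl\{1,\frac{\ln n\ln M}r\Bigr\},$$
*with absolute constants.*

**Example 5.3 (Power-law spectrum).** Let $\lambda_l=l^{-\gamma}$ with $\gamma>1/2$. For large $M$ and $C_\gamma\ln M\le i\le d$, the loss $\mathbf 1\{\xi_i>0\}$ satisfies
$$\mathbb E\max_{P\in\mathcal P_M}\mathcal E(P)\asymp_\gamma\min\{1,(\ln M)^{2\gamma+1}/i^{2\gamma}\},$$
up to an additive $O(1/M)$. The best nearest-neighbor partitions thus detect halfspaces along only the first $(\ln M)^{1+1/(2\gamma)}$ principal components, up to a constant factor.

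**The exact transition.** Let $\Sigma=I_d$ and $Z=\mathbf 1\{\xi_1>0\}$. Let $\mathrm{err}^*$ be the smallest probability that a 1-nearest-neighbor classifier mispredicts $Z$, over all prototype sets in the pool and all labelings of them.

**Theorem 5.4.** *If $d\to\infty$ and $\ln M/\sqrt d\to A\in[0,\infty]$, then in probability*
$$\mathrm{err}^*\to\Psi(A):=\mathbb E\,\frac1{1+e^{2A|G|}},\qquad G\sim N(0,1).$$
*Consequently, $\min_{P\in\mathcal P_M}\rho(P)$ lies asymptotically between $4\Psi(A)^2$ and $4\Psi(A)(1-\Psi(A))$.*

Both bounds on the ratio equal $1$ at $A=0$ and $0$ at $A=\infty$. A near-optimal selection keeps about $\sqrt M$ points with nearly equal norms and first coordinate near $\pm\sqrt{\ln M}$. The harder half of the proof shows that no arrangement of correlated prototypes does better.

The next result shows that selection is what produces the exponent $\sqrt d$.

**Proposition 5.5.** *In the same setting, if the prototypes are the first $n$ pool points, then $\mathbb E\,\mathcal E(P)\le\ln n/(2d)$ for any merging of their cells.*

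**Remark 5.6.** The obstacle is the nearest-neighbor rule, since this loss is easy to learn. A homogeneous halfspace $\hat Z$ fitted to $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ random evaluations has error at most $\epsilon$ with probability $1-\delta$ [21]. An empirical Bernstein interval for the mean of $Z-\hat Z$ then reaches radius $\epsilon$ after $O(\ln(1/\delta)/\epsilon)$ further evaluations. With a pool of size $\epsilon^{-2}$, a linear partition therefore starts saving at $\epsilon\approx1/d$, up to logarithms. A nearest-neighbor partition starts only at $\epsilon=e^{-\Theta(\sqrt d)}$.

## 6 Conclusion and Further Discussions

For Gaussian embeddings, the conjecture of [1] about their subroutine holds in a strong form. No selection or relabeling of training points gives a substantial saving until the pool has size $\exp(\Theta(\sqrt r))$, and at that size selection begins to work. Improving the method below this threshold requires a different metric or a different kind of classifier.

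Our results concern a Gaussian model, and the constants in Section 4 are not optimized. We make no numerical claim about particular benchmarks. Three questions remain open: the threshold when $k>1$ neighbors vote, the exact limit of the optimal ratio $\rho$ inside the critical window, and the analogue of Theorem 5.4 for anisotropic embeddings.

## A Missing Proofs

**General notation.** Write $X_j=(U_j,\Sigma^{1/2}\zeta_j)$ and $a_j=\Sigma\zeta_j$. The nearest prototype, called the *winner* and denoted $J$, maximizes the score
$$T_j=\langle X,X_j\rangle-|X_j|^2/2=\langle\xi,a_j\rangle+b_j(U).$$
Ties have probability zero. We write $\Phi$ for the standard normal distribution function.

### Proof of Theorem 4.1

Let $\lambda=\lambda_{m+1}$. Apply Lemma B.1 to $\mathbb E[Z\mid X]$ in the coordinates $\xi_{m+1},\dots,\xi_d$, holding the others fixed. This gives a field $W(X)\in\mathbb R^d$ that is supported on those coordinates, does not depend on the pool, and has $|W|\le1$. For bounded $\psi$ that is smooth in $\xi$ with bounded gradient,
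$$\mathbb E[(Z-g_m)\psi]=\mathbb E\langle W,\nabla_\xi\psi\rangle. \tag{1}$$

*Two properties of the pool.* Put $u_j=a_j/|a_j|$. The norm $|a_j|$ is a $\lambda_1$-Lipschitz function of $\zeta_j$. By the Poincaré inequality, its mean is at least $(s^2-\lambda_1^2)^{1/2}\ge7s/8$. Gaussian concentration then gives $\mathbb P(|a_j|<3s/4)\le e^{-r/128}$.

For $l\ne j$, given $a_j$, the variable $\langle a_l,u_j\rangle$ is centered Gaussian with variance at most $\lambda_1^2$. It exceeds $s/4$ with probability at most $e^{-r/32}$. By a union bound, with probability at least $1-1/(2M)$,
$$\langle a_j-a_l,u_j\rangle\ge s/2\qquad\text{for all }j\ne l. \tag{2}$$

Next let $w(X)=\max_{j\le M}|\langle W(X),a_j\rangle|$ and $t=\lambda\sqrt{42\ln M}$. Given $X$, each inner product is centered Gaussian with variance at most $\lambda^2$. Since $\mathbb E(|G|-x)_+\le e^{-x^2/2}$ for $x\ge0$, we have $\mathbb E(w-t)_+\le\lambda M^{-20}$. By Markov's inequality, with probability at least $1-1/(2M)$ the pool satisfies
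$$\mathbb E_X(w-t)_+\le2\lambda M^{-19}. \tag{3}$$
Fix a pool satisfying (2) and (3).

*Smoothing a cell.* Take any prototype set $S$ and let $V$ be the cell of $j\in S$. Put $\beta=M^{10}/s$ and $\psi_l=e^{\beta T_l}/\sum_{k\in S}e^{\beta T_k}$. Then
$$|\psi_j-\mathbf 1_V|\le\sum_{l\in S\setminus\{j\}}e^{-\beta|T_j-T_l|}.$$
Given $U$, each $T_j-T_l$ is Gaussian with standard deviation at least $s/2$, by (2). Each term therefore has mean at most $2/(\beta s)$, and
$$\mathbb E|\psi_j-\mathbf 1_V|\le2M^{-9}. \tag{4}$$

*Bounding the flux.* We have $\nabla\psi_j=\beta\psi_j\sum_l\psi_l(a_j-a_l)$. Hence
$$|\langle W,\nabla\psi_j\rangle|\le2w\,\beta\psi_j(1-\psi_j),\qquad \langle u_j,\nabla\psi_j\rangle\ge\frac s2\,\beta\psi_j(1-\psi_j).$$
Use $w\le t+(w-t)_+$ and $\psi_j(1-\psi_j)\le1/4$. Then (1), (3) and Gaussian integration by parts give
$$|\mathbb E[(Z-g_m)\psi_j]|\le\frac{4t}s\,\mathbb E[\psi_j\langle\xi,u_j\rangle]+M^{-9}.$$

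Jensen's inequality gives $\exp(\theta\,\mathbb E[\langle\xi,u_j\rangle\mid V])\le e^{\theta^2/2}/p$ for every $\theta>0$. Thus $\mathbb E[\mathbf 1_V\langle\xi,u_j\rangle]\le p\sqrt{2\ln(1/p)}$. By (4) and Cauchy–Schwarz, replacing $\mathbf 1_V$ by $\psi_j$ adds at most $\sqrt2M^{-9/2}$. Since $4t/s\le1$, one more use of (4) yields
$$|\mathbb E[(Z-g_m)\mathbf 1_V]|\le\frac{4t}s\,p\sqrt{2\ln(1/p)}+\sqrt2M^{-9/2}+3M^{-9}.$$
The last two terms sum to at most $M^{-4}$, and $4\sqrt{84}<37$. ∎

### Proof of Corollary 4.2

(a) Merging cells can only decrease $\mathcal E$, so consider the unmerged cells, with masses $p_j$. Cells with $p_j<M^{-4}$ contribute at most $M^{-3}$ to $\|\mathbb E[Z-g_m\mid J]\|_2^2$. For the others use Theorem 4.1 and $\sum_jp_j\ln(1/p_j)\le\ln n$. This gives
$$\|\mathbb E[Z-g_m\mid J]\|_2^2\le2\cdot37^2(\lambda_{m+1}/s)^2\ln M\ln n+3M^{-3}.$$
Since $\|\mathbb E[g_m-R\mid J]\|_2^2\le\operatorname{var}g_m$, the triangle inequality gives the claim. If $m=0$ and $r<700\ln M$, the claimed bound exceeds $1$ and holds trivially.

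(b) Apply (a) to $Z$ and to $Z'=(Z-R)^2$. Call the explained variances $\mathcal E$ and $\mathcal E'$. Put $D_k=R_k-R$, and let $D_k'$ be the mean of $Z'-\sigma^2$ on group $k$. Then $\sigma_k^2-\sigma^2=D'_k-D_k^2$. For $x\ge0$,
$$x\ge\sigma+\frac{x^2-\sigma^2}{2\sigma}-\frac{(x^2-\sigma^2)^2}{2\sigma^3}.$$
Put $x=\sigma_k$ and average, using $(D'_k-D_k^2)^2\le2D_k'^2+2D_k^2$. We obtain $\sum_kp_k\sigma_k/\sigma\ge1-2(\mathcal E+\mathcal E')/\sigma^4$. Hence $\rho\ge1-4(\mathcal E+\mathcal E')/\sigma^4$. ∎

### Proof of Theorem 4.3

Consider a group of mass $p\ge1/M$ made of cells with masses $p_j$. By concavity,
$$\sum_jp_j\sqrt{\ln(1/p_j)}\le p\sqrt{\ln(M/p)}\le p\sqrt{2\ln M}.$$
On the event of Theorem 4.1 with $m=0$, the mean loss $q$ of every such group therefore satisfies
$$|q-R|\le\Delta:=53\ln M/\sqrt r+M^{-2}.$$
This is trivial when $r<700\ln M$. We may assume $\Delta+\epsilon\le c\sigma^2$, since otherwise the claimed bound is negative.

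Exchanging $Z$ and $1-Z$ if necessary, the event $\mathcal A=\{\text{stop within }N\text{ steps with an estimate}\ge R\}$ has probability at least $1/4$. Take $\epsilon'\in(\epsilon,2\epsilon)$ and $t=\epsilon'/R$. Consider the alternative loss whose conditional mean is $(1-t)\mathbb E[Z\mid X]$. Its overall mean is $R-\epsilon'$, so under it $\mathcal A$ has probability at most $\delta$.

For one draw from a group with mean $q$, the likelihood ratio of the alternative to the truth is $1+x$. Here $x=-t$ if the loss is $1$, and $x=tq/(1-q)$ otherwise. Under the truth,
$$\mathbb Ex=0,\qquad |x|\le C\epsilon/\sigma^2,\qquad \mathbb Ex^2=\frac{t^2q}{1-q}\le\frac{\epsilon'^2}{\sigma^2}\Bigl(1+\frac{C\Delta}{\sigma^2}\Bigr).$$
So $-\ln(1+x)$ has conditional mean at most
$$I=\frac{\epsilon'^2}{2\sigma^2}\Bigl(1+\frac{C(\Delta+\epsilon)}{\sigma^2}\Bigr)$$
and conditional variance at most $CI$.

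Sum these terms over the first $N$ steps, with zero terms after stopping. By Chebyshev's inequality for martingales, the sum exceeds $NI+C\sqrt{NI}$ with probability at most $1/8$. Changing measure on the rest of $\mathcal A$ gives
$$\delta\ge\tfrac18\exp(-NI-C\sqrt{NI}).$$
Hence $NI\ge\ln(1/\delta)-C\sqrt{\ln(1/\delta)}$. Let $\epsilon'\downarrow\epsilon$. ∎

### Proof of Theorem 5.1

*Selection.* Let $h=\frac12\sqrt{\ln M}$ and $n'=\min\{\lfloor n/2\rfloor,\lfloor M^{1/4}\rfloor\}$. Then $n'\ge2$ and $\ln n'\ge c\ln n$. Call a pool point *eligible* if $|\zeta_i|\ge h$ and $|\zeta_l|\le\tau/\lambda_l$ for every $l\neq i$ with $\lambda_l>\tau$.

We have $\mathbb P(|G|\le x)\ge x/e$ for $x\le1$, and $\mathbb P(G\ge h)\ge M^{-1/4}$ for large $M$. Each sign of $\zeta_i$ therefore has at least $\sqrt M$ eligible points in expectation. With probability at least $1/2$, there are at least $n'$ of each sign. Condition on this, take the first $n'$ of each sign, and label them with their own losses. They are independent draws from the corresponding conditional laws.

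*Scores.* Fix $\xi$. For a prototype, put $y=|\zeta_i|$ and
$$T=-\frac{\lambda_iy^2}2+\sum_{l\ne i}\lambda_l\Bigl(\xi_l\zeta_l-\frac{\zeta_l^2}2\Bigr).$$
The $2n'$ values of $T$ are independent with a common continuous law. A prototype with the correct label has score at least $T+\lambda_ih|\xi_i|$. One with the wrong label has score at most $T-\lambda_ih|\xi_i|$.

The variable $T$ is a concave function of a log-concave random vector. Marginals of log-concave functions are log-concave [22], so $\Lambda(t)=-\ln\mathbb P(T\ge t)$ is convex. Since $\Lambda(T)$ is standard exponential, Jensen's inequality gives $\Lambda(\mathbb ET)\le1$.

For $\theta\ge0$, the $l$-th summand has centered log moment generating function at most $\theta^2\min\{\lambda_l,\tau\}^2(1+\xi_l^2)$. For a restricted coordinate this is Hoeffding's lemma, as the summand lies in $[-\tau|\xi_l|-\tau/2,\ \tau|\xi_l|]$. For an unrestricted coordinate it follows from
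$$\mathbb Ee^{\theta\lambda_l(\xi_l\zeta_l-\zeta_l^2/2)}=(1+\theta\lambda_l)^{-1/2}\exp\frac{\theta^2\lambda_l^2\xi_l^2}{2(1+\theta\lambda_l)}.$$
The term $-\lambda_iy^2/2$ exceeds its mean by at most $\lambda_i$, because $y\ge h$ and $\mathbb Ey^2\le h^2+2$.

Let $v=\sum_{l\ne i}\min\{\lambda_l,\tau\}^2(1+\xi_l^2)$ and $\ell=1+\frac12\ln n'$. Define $t_0$ by $\Lambda(t_0)=\ell$. Chernoff's bound gives $0<t_0-\mathbb ET\le\lambda_i+2\sqrt{v\ell}$. By convexity, beyond $t_0$ the slope of $\Lambda$ is at least
$$\kappa=\frac{\ell-1}{\lambda_i+2\sqrt{v\ell}}.$$

*Conclusion.* Apply Lemma B.3 with $\Delta=2\lambda_ih|\xi_i|$, $\omega=e^{-\kappa\Delta}$ and $u_0\le e^{-\sqrt{n'}/e}<0.6$. The classifier is correct at $\xi$ with probability at least $\frac12+c\min\{1,\kappa\Delta\}$.

With probability at least $c$ over $\xi$, we have $v\le4s_\tau^2$ and $|\xi_i|\ge1/2$. In that case $\kappa\Delta\ge c\min\{1,\lambda_i\sqrt{\ln n\ln M}/s_\tau\}$. The classifier's accuracy minus $1/2$ thus has expectation at least a constant times this minimum.

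A classifier $\hat Z$ with accuracy $\frac12+a$ has $\operatorname{cov}(Z,\hat Z)=a/2$. Its partition therefore has $\mathcal E\ge\operatorname{cov}(Z,\hat Z)^2/\operatorname{var}\hat Z\ge a^2$. Jensen's inequality finishes the proof. ∎

### Proof of Example 5.3

For the upper bound, move the first $k=\lceil700\cdot4^\gamma\ln M\rceil$ coordinates into $U$, and take $i\ge2k$. The remaining spectrum has $s^2\ge k(2k)^{-2\gamma}$ and $r\ge700\ln M$. Apply Corollary 4.2(a), conditioning on all coordinates before the $i$-th, so that $g_m=1/2$.

For the lower bound, take $k'=\lfloor\ln M/(4+4\gamma)\rfloor$ and $\tau=\lambda_{k'}$ in Theorem 5.1. This is allowed because $\sum_{l<k'}(1+\gamma\ln(k'/l))\le(1+\gamma)k'$. It gives $s_\tau^2\le C_\gamma k'^{\,1-2\gamma}$. ∎

### Proof of Theorem 5.4

It suffices to treat $0<A<\infty$, because $\mathrm{err}^*\le1/2$ and enlarging the pool cannot increase $\mathrm{err}^*$. Write $\xi=(\xi_1,\xi')$ and $\zeta_j=(\zeta_{j1},\zeta_j')$.

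**Lower bound.** Fix $A<A_1<A_2<A_3$. Put $q_j=\zeta_{j1}/\sqrt d$ and $v_j=\zeta_j'/\sqrt d$. For a suitable $\kappa=C_Ad^{-1/4}$, with probability tending to one the pool satisfies
$$|\langle v_j,v_l\rangle-\mathbf 1\{j=l\}|\le\kappa,\qquad |q_j|\le\kappa\qquad\text{for all }j,l, \tag{5}$$
$$\sum_j\mathbb P_G\bigl(\sqrt{1+\kappa}\,|q_jG|>A_1\bigr)=o(1). \tag{6}$$
Property (5) follows from Gaussian and chi-square tail bounds and a union bound. For (6), a product of independent standard normals has moment generating function $(1-t^2)^{-1/2}$ for $|t|<1$. Choosing $t$ with $tA_1>A$ shows that the sum has vanishing expectation.

Fix such a pool and a prototype set, split into label classes $S_+$ and $S_-$. Both may be assumed nonempty, since otherwise the error is $1/2$. Given $\xi_1=\theta$, the scores divided by $\sqrt d$ are $\langle\xi',v_j\rangle+b_j+\theta q_j$, with constants $b_j$. For each fixed $\theta$, all $o(1)$ terms below are uniform over the pool, the prototypes and the labels.

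*Step 1: introduce independent noise.* Let $\nu=d^{-0.4}$ and $\beta=d^{0.3}$. Replace $\langle\xi',v_j\rangle$ by
$$Y_j=\sqrt{1-\nu}\,\langle\xi',v_j\rangle+\sqrt\nu\,G_j,$$
with independent standard normals $G_j$. By (5), each covariance entry changes by at most $\nu\kappa$. By Lemma B.2, the probability that $S_+$ wins changes by $O(\sqrt{\ln M}/\beta+\beta^2\nu\kappa)=o(1)$.

We work with the new scores from now on. They equal $m_j+\sqrt\nu\,G_j+\theta q_j$, where $m_j$ depends only on $\xi'$.

*Step 2: the winner's noise is moderate.* Put $e_j=|q_j|/\sqrt\nu=O(d^{-0.05})$. Call a number $x$ *moderate for $j$* if $e_jx\le A_2$. We claim that, for every $\theta$, the value $G_J$ is moderate for $J$ with probability $1-o(1)$.

Let $D_j=G_j-\sqrt\nu\,Y_j$. Then $\operatorname{var}D_j\le1$ and $|\operatorname{cov}(D_j,Y_l)|\le\sqrt\nu\,\kappa$ for all $l$, including $l=j$. Let $\pi_j$ be the softmax weights of the scores, as in Lemma B.2. Tilting the Gaussian law by $e^{D_j}$ shifts each $Y_l$ by $\operatorname{cov}(D_j,Y_l)$. Therefore
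$$\mathbb E\sum_j\pi_je^{D_j}\le e^{1/2+2\beta\sqrt\nu\kappa}\le2$$
for large $d$. Lemma B.2 gives $\pi_J\ge1/2$ with probability $1-o(1)$. By Markov's inequality, $D_J\le\ln d$ with probability $1-o(1)$.

By (6), also $\max_j|q_jY_j|\le A_1$ with probability $1-o(1)$. On these events,
$$e_JG_J=e_JD_J+|q_J|Y_J\le o(1)+A_1\le A_2 .$$
This proves the claim.

*Step 3: compare with an ideal model.* Let $\Gamma(x)=-\ln(-\ln\Phi(x))$. This is an increasing bijection of $\mathbb R$, and the Mills ratio bounds give $\Gamma'(x)\le x_++C$. Fix $\theta>0$ and put $\alpha=A_3\theta$. For large $d$,
$$\Gamma(x+\theta e_j)\le\Gamma(x)+\alpha\qquad\text{whenever }x\text{ is moderate for }j. \tag{7}$$

Define $G_j^*=\Gamma^{-1}(\Gamma(G_j)\pm\alpha)$ for $j\in S_\pm$. Its distribution function is $\Phi^{\exp(\pm\alpha)}$. The *ideal model* with parameter $\alpha$ has scores $m_j+\sqrt\nu\,G_j^*$. Let $J^*$ be its winner.

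Condition on $\xi'$. Let $H_\pm$ be the two class maxima in the ideal model, and let $F_\pm$ be their distribution functions at parameter $0$. Consider the two maxima together with the indices attaining them. Their likelihood ratio, parameter $\alpha$ against parameter $0$, is
$$F_+(H_+)^{e^{\alpha}-1}\,F_-(H_-)^{e^{-\alpha}-1}.$$
At parameter $0$, the variables $F_\pm(H_\pm)$ are independent and uniform. The ratio thus has one fixed integrable law, whatever $d$ and $\xi'$ are. So events determined by $\xi'$, the maxima and their indices that have probability $o(1)$ at parameter $0$ also have probability $o(1)$ at parameter $\alpha$. By Step 2 with $\theta=0$, the value $G^*_{J^*}$ is moderate for $J^*$ with probability $1-o(1)$.

Suppose $J\in S_+$ and $J^*\in S_-$, and that $G_J$ and $G^*_{J^*}$ are both moderate. By (7),
$$G_J+\theta e_J\le G_J^*,\qquad G^*_{J^*}\le G_{J^*}-\theta e_{J^*}.$$
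So the actual score of $J$ is at most its ideal score, and the actual score of $J^*$ is at least its ideal score. Since $J^*$ wins the ideal model, it also beats $J$ in the actual one. This is a contradiction. Hence
$$\mathbb P_\theta(J\in S_+)\le\mathbb P_\alpha(J^*\in S_+)+o(1).$$
Symmetrically, $\mathbb P_{-\theta}(J\in S_-)\le\mathbb P_{-\alpha}(J^*\in S_-)+o(1)$.

*Step 4: solve the ideal model.* Given $\xi'$, the variables $E_\pm=-\ln F_\pm(H_\pm)$ are independent exponentials with rates $e^{\pm\alpha}$. They determine the winning class. By the Neyman–Pearson lemma, the test of $\alpha$ against $-\alpha$ with the smallest average error accepts $\alpha$ when $E_+<E_-$. Its error is $1/(1+e^{2\alpha})$.

The classifier's average error at $\xi_1=\pm\theta$ is therefore at least $1/(1+e^{2A_3\theta})-o(1)$. Integrate over $\theta$ by dominated convergence and let $A_3\downarrow A$. This gives $\mathrm{err}^*\ge\Psi(A)-o(1)$ in probability.

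**Upper bound.** Fix $\eta\in(0,1)$, and let $h^2=(1-\eta)\ln M$ and $n'=\lceil e^{h^2/2}\rceil$. Call a pool point eligible if $|\zeta_{j1}|\in[h,h+1/d]$ and $|\zeta_j'|^2\in[d,d+1]$. Each sign has at least $cd^{-3/2}M^{(1+\eta)/2}\gg n'$ eligible points in expectation. With probability tending to one, we can take the first $n'$ of each sign. Label them with their own losses.

Fix $\xi_1\ne0$ and suppose $|\xi'|=(1+o(1))\sqrt d$, which holds with probability tending to one. Up to a common constant, the scores are
$$\pm h\xi_1+\sqrt d\,|\xi'|B_j+O(1).$$
Here $B_j$ is the cosine of the angle between $\xi'$ and $\zeta_j'$. The $B_j$ are independent, with density proportional to $(1-b^2)^{(d-4)/2}$.

Let $b_0=(1-\eta)h/\sqrt d$. Integrating the density over $[b_0,b_0+1/d]$ gives
$$\mathbb P(B\ge b_0)\ge\exp\bigl(-(1+o(1))(1-\eta)^2h^2/2\bigr).$$
Hence $n'\,\mathbb P(B\ge b_0)\to\infty$. Beyond $b_0$, the log-density has slope at most $-(d-4)b_0$.

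Apply Lemma B.3 to the $B_j$ with $t_0=b_0$, $u_0=o(1)$ and
$$\Delta=\frac{2h|\xi_1|-O(1)}{\sqrt d\,|\xi'|},\qquad \omega=e^{-(d-4)b_0\Delta}\to e^{-2(1-\eta)^2A|\xi_1|}.$$
The conditional error is at most $\omega/(1+\omega)+o(1)$. Integrating and letting $\eta\downarrow0$ gives $\limsup\mathbb E\,\mathrm{err}^*\le\Psi(A)$. Together with the lower bound, this proves convergence in probability.

**The saving ratio.** Here $\sigma^2=1/4$ and $\sigma_k\ge\min\{R_k,1-R_k\}$. Every partition thus has $\rho\ge4(\mathrm{err}^*)^2$. For the two groups of the best classifier, concavity gives $\rho\le4\sum_kp_k\sigma_k^2\le4\,\mathrm{err}^*(1-\mathrm{err}^*)$. ∎

### Proof of Proposition 5.5

Fix the pool. The coordinates of $\xi$ are independent, so the mutual informations satisfy $\sum_iI(\xi_i;J)\le I(\xi;J)\le\ln n$. The law of the pool is invariant under permutations of coordinates. Averaging over it gives $\mathbb E\,I(\xi_1;J)\le\ln n/d$. Pinsker's inequality gives $\mathcal E(P)\le I(Z;J)/2\le I(\xi_1;J)/2$. ∎

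## B Technical Lemmas

**Lemma B.1 (Covariance representation).** *Let $g:\mathbb R^k\to[0,1]$ be measurable, and let $\xi,\tilde\xi$ be independent standard Gaussian vectors. Define*
$$W(x)=\int_0^1\frac{\mathbb E\bigl[\tilde\xi\,g(tx+\sqrt{1-t^2}\,\tilde\xi)\bigr]}{\sqrt{1-t^2}}\,dt .$$
*Then $|W|\le1$, and $\operatorname{cov}(g(\xi),\psi(\xi))=\mathbb E\langle W(\xi),\nabla\psi(\xi)\rangle$ for every bounded smooth $\psi$ with bounded gradient.*

*Proof.* The expectation in the integrand has norm at most $\mathbb EG_+=(2\pi)^{-1/2}$. So $|W|\le\sqrt{\pi/8}<1$. For Lipschitz $g$, the classical identity [14] states
$$\operatorname{cov}(g(\xi),\psi(\xi))=\int_0^1\mathbb E\bigl\langle\nabla g(t\xi+\sqrt{1-t^2}\,\tilde\xi),\nabla\psi(\xi)\bigr\rangle\,dt .$$
Integration by parts in $\tilde\xi$ gives the claim for such $g$. Both sides of the claim are continuous under bounded almost-everywhere convergence, so it extends to measurable $g$. ∎

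**Lemma B.2 (Softmax comparison).** *Let $Y$ be a centered Gaussian vector with at most $M$ coordinates. Suppose its covariance $K$ is entrywise within $1/4$ of the identity. For any offsets $b_j$ and $\beta>0$, let $J=\arg\max_j(Y_j+b_j)$, and let $\pi_j\propto e^{\beta(Y_j+b_j)}$ with $\sum_j\pi_j=1$. Then*
$$\mathbb E(1-\pi_J)\le4\sqrt{\ln M}/\beta .$$
*If $K'$ is another such covariance, then for every index set $S_+$,*
$$|\mathbb P_K(J\in S_+)-\mathbb P_{K'}(J\in S_+)|\le8\sqrt{\ln M}/\beta+2\beta^2\max_{j,l}|K_{jl}-K'_{jl}| .$$

*Proof.* Gaussian integration by parts gives
$$\mathbb E\sum_j\pi_jY_j=\frac\beta2\,\mathbb E\sum_{j,l}\pi_j\pi_l(K_{jj}+K_{ll}-2K_{jl})\ge\frac\beta2\,\mathbb E\Bigl(1-\sum_j\pi_j^2\Bigr)\ge\frac\beta2\,\mathbb E(1-\pi_J).$$
The left side is at most $\mathbb E\max_jY_j\le2\sqrt{\ln M}$. This proves the first claim.

For the second, let $H=\sum_{j\in S_+}\pi_j$. Then $|H-\mathbf 1\{J\in S_+\}|\le1-\pi_J$. Differentiating $\partial_jH=\beta\pi_j(\mathbf 1\{j\in S_+\}-H)$ gives $\sum_{j,l}|\partial_j\partial_lH|\le3\beta^2$. Along the segment from $K$ to $K'$, the derivative of $\mathbb EH$ equals $\frac12\sum_{j,l}(K'_{jl}-K_{jl})\,\mathbb E\,\partial_j\partial_lH$. Integrating along the segment and applying the first claim at both ends completes the proof. ∎

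**Lemma B.3 (Two competing maxima).** *Let $H$ and $H'$ be independent maxima of $n$ independent draws from a continuous survival function $\bar F$. Suppose $\Delta\ge0$, $\omega\in(0,1]$, and $\bar F(t+\Delta)\le\omega\bar F(t)$ for all $t\ge t_0$. Put $u_0=\mathbb P(H<t_0)$. Then*
$$\mathbb P(H+\Delta>H')\ge\frac12+\int_{u_0}^1(u^\omega-u)\,du .$$
*The right side is at least $1/(1+\omega)-u_0$. If $u_0\le0.6$, it is also at least $\frac12+c(1-\omega)$.*

*Proof.* The variable $u=(1-\bar F(H))^n$ is uniform on $[0,1]$. Given $H$, the probability in question is always at least $u$. If $H\ge t_0$, it is at least $(1-\omega\bar F(H))^n\ge u^\omega$, by Bernoulli's inequality. Integrating gives the main bound. The two consequences follow from $\int_0^1u^\omega\,du=1/(1+\omega)$ and $u^\omega-u\ge(1-\omega)\,u\ln(1/u)$. ∎
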